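# Bounding Counterfactuals under Arbitrary Selection Bias in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Selected data are typically compatible with many causal models, so a counterfactual query can only be bounded. Existing methods search these models heuristically or may need exponential time. We give polynomial-time algorithms for sparse structural causal models with positive mechanisms, under any selection that retains at least a fixed fraction $\alpha$ of the population. Our main result uses no other knowledge of the selection. From biased records on $n$ variables, and for fixed $\varepsilon$, it computes $n^{O(\log^2(e/\alpha)/\varepsilon^2)}$ models that approximate within $\varepsilon$ every model able to produce the data. This exponent is optimal. The list yields valid bounds on counterfactuals with a bounded number of mediators, and these are sharp up to the error with which the observed distribution can be estimated. If the selector is available, even only as a black box, we obtain bounds that are sharp up to $\varepsilon$ in time polynomial in both $n$ and $1/\varepsilon$.

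## 1. Introduction

Table 1 concerns a study of 100 Boolean risk factors, assumed independent in the population. At least half of the population took part, and nothing else is known about who did. Among the participants, the factors look like independent fair coins. Each row describes populations that could have produced exactly these data. No prevalence is identified, and the candidates fill a region of dimension 100. Bounding a causal query means optimising a non-convex function over such a region, and a grid would have exponentially many points.

| Factors with raised prevalence | Their prevalence | Number of such populations |
|---|---|---|
| 1 | 0.750 | 100 |
| 2 | 0.646 | 4950 |
| 10 | 0.533 | $1.7\cdot10^{13}$ |
| 100 | 0.503 | 1 |

*Table 1: Some populations containing a uniformly distributed half. The remaining factors have prevalence 0.5.*

Most causal work on selection asks when a query is identifiable (Bareinboim and Pearl, 2012; Correa et al., 2019; Chen and Mooij, 2026; Qiu et al., 2026). Zaffalon et al. (2022, 2023) addressed unidentifiable queries for a known deterministic selector. They collect compatible models by restarting an EM scheme, and report the range of the query over them. This is an inner approximation, with no worst-case guarantee on the number of restarts. The 2022 paper leaves open the treatment of stochastic selectors and of selectors that depend on many variables. Polynomial programming gives exact bounds (Zhang et al., 2022; Duarte et al., 2024), but the general problem is NP-hard even without selection (Zaffalon et al., 2024).

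Polynomial guarantees are known for identifiable targets. They cover causal effects from unbiased data in sparse models (Bhattacharyya et al., 2020), truncated Gaussians (Daskalakis et al., 2018; Kontonis et al., 2019), and truncated product distributions (Fotakis et al., 2020; Chauhan and Panageas, 2026). Selection constrained only by its rate has been studied for the mean of a Gaussian (Ma et al., 2024; Diakonikolas et al., 2026).

We show that, in sparse causal models, the *whole* set of compatible models can be approximated in polynomial time. The selector may be unknown and stochastic, and may depend on every variable. We allow latent confounders and assume neither identifiability, nor bounded treewidth, nor decay of correlations. We are not aware of earlier polynomial guarantees for bounds in this setting, even with a known selector.

Sect. 2 sets up the problem. Sects. 3 and 4 treat unknown and known selectors, Sect. 5 gives lower bounds, and Sect. 6 concludes. All proofs follow at the end.

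## 2. Structural Causal Models and Selection

A *partially specified* structural causal model (PSCM) has categorical endogenous variables $\boldsymbol X=(X_1,\dots,X_n)$ in topological order, independent exogenous variables $\boldsymbol U$, and a structural equation (SE) $f_i$ for each $X_i$. Choosing a probability mass function (PMF) $\theta_U$ for each $U\in\boldsymbol U$ gives a *fully specified* model (FSCM) $\theta$, with endogenous PMF $P_\theta$.

The *c-components*, or just components, are the classes of variables connected through shared exogenous parents. The *window* $W_c$ of a component $c$ consists of its endogenous variables and their endogenous parents. For $i\in c$, let $T_i:=\{j\in W_c:j<i\}$. Define a *kernel* and a conditional probability table (CPT) by

$$\psi^\theta_c(x_{W_c}):=\Pr\nolimits_\theta[f_j(x,\boldsymbol U)=x_j\ \ \forall j\in c],$$

$$p_i^\theta(x_i|x_{T_i}):=\Pr\nolimits_\theta[f_i(x,\boldsymbol U)=x_i\mid f_j(x,\boldsymbol U)=x_j\ \ \forall j\in c,\ j<i],$$

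taking a uniform row if the condition has probability zero. Then (Tian, 2002)

$$P_\theta=\prod_c\psi_c^\theta=\prod_i p_i^\theta,\qquad P_\theta(x_{W_c})\le\psi_c^\theta(x_{W_c}).\tag{1}$$

The PSCM is given. The true FSCM is $\theta^*$, and $P:=P_{\theta^*}$. We make two assumptions throughout.

- **Sparsity.** A constant $\kappa$ bounds the number of states of each variable, the number of endogenous and exogenous variables in each component, and the number of parents and children of each endogenous variable.
- **Positivity.** The kernels of $\theta^*$ are at least a constant $\gamma>0$.

Positivity concerns only the true model. The bounds range over all FSCMs, including those with zero probabilities. Constants in $O(\cdot)$ depend on $\kappa$ and $\gamma$.

A *selector* is a function $s(x)=\Pr(S=1|x)\in[0,1]$. With $\theta$, it gives the selection rate $\rho(\theta,s):=\sum_xP_\theta(x)s(x)$ and the selected PMF $Q_{\theta,s}:=P_\theta s/\rho(\theta,s)$. We receive independent records from $Q:=Q_{\theta^*,s^*}$, and an interval $I$ that contains the true rate $\rho^*$. The interval is narrow if the discarded records were counted. Put

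$$\alpha:=\min I>0,\qquad L:=\log(e/\alpha).$$

An FSCM $\theta$ is *$\varepsilon$-compatible* if, for some allowed selector $s$, the rate $\rho(\theta,s)$ is within $\alpha\varepsilon$ of $I$ and $\mathrm{TV}(Q_{\theta,s},Q)\le\varepsilon$. Here TV is total variation distance. For $\varepsilon=0$ we say *compatible*.

With a *known* selector only $s^*$ is allowed, and $I=\{\rho^*\}$ gives the compatibility notion of Zaffalon et al. (2022). With an *unknown* selector every $s$ is allowed. In both cases compatible models satisfy

$$P_\theta\ge\alpha Q.\tag{2}$$

For an unknown selector, Eq. (2) is also sufficient, as we can take $s=\alpha Q/P_\theta$. Letting selection depend on $\boldsymbol U$ would thus not enlarge the compatible set.

Fix a set $R$ of $r$ components, with exogenous variables $\boldsymbol U_R$. Call a possibly empty intervention $\mathrm{do}(z)$ *admissible* if every component outside $R$ is wholly intervened or untouched. We consider queries

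$$\pi(\theta):=\mathbb E_\theta\,\Phi(\boldsymbol X_z,\boldsymbol U_R),$$

with $z$ admissible and $\Phi$ any $[0,1]$-valued function computable in polynomial time.

Every interventional probability in a Markovian model has this form with $r=0$. For the probability of necessity and sufficiency, let $R$ contain the components that meet a directed path from treatment to outcome. Both potential outcomes are then functions of the factual $\boldsymbol X$ and of $\boldsymbol U_R$, however many other ancestors the outcome has. The probabilities of necessity and of sufficiency are ratios of two such queries.

Let $[a^*,b^*]$ and $[a^\varepsilon,b^\varepsilon]$ be the bounds of $\pi$ over the compatible and the $\varepsilon$-compatible models. An interval is *valid* if it contains $[a^*,b^*]$. It is *$\varepsilon$-sharp* if it is valid and contained in $[a^\varepsilon-\varepsilon,b^\varepsilon+\varepsilon]$. By compactness, the latter shrinks to $[a^*,b^*]$ as $\varepsilon\to0$. The slack reflects the fact that finite samples cannot separate $Q$ from nearby PMFs.

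We count arithmetic operations, and all our algorithms succeed with probability at least $0.9$.

## 3. Addressing Partial Identifiability with an Unknown Selector

### 3.1 Covering the Compatible Models

Let $\mathrm{dist}(\theta,\theta')$ be the largest total variation distance between the laws of $(\boldsymbol X_z,\boldsymbol U_R)$ in the two models, over all admissible $z$. An *$\varepsilon$-cover* is a list of FSCMs with a member within distance $\varepsilon$ of each compatible model. One cover serves all the queries associated with $R$.

**Theorem 1.** *With no knowledge of the selector, an $\varepsilon$-cover can be computed from $n^{O(L^2/\varepsilon^2)}$ records in time $K\,n^{O(L^2/\varepsilon^2)}$, where $K$ does not depend on $n$.*

The factor $K$ depends on $\alpha$, $\varepsilon$ and $r$, and is doubly exponential in $L^2/\varepsilon^2$. Alg. 1 outlines the method, whose parameters are set in the proof.

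> **Algorithm 1.** Given a PSCM and biased records, returns an $\varepsilon$-cover.
> 1. Fit a network $P_0$ as if the records were unbiased, setting aside the components with rarely observed states.
> 2. Estimate the means of products of $O(L^2/\varepsilon^2)$ score functions of $P_0$. Let $V$ be spanned by their leading singular vectors.
> 3. Simulate small batches from $P_0$, and note how often each batch uses each CPT row.
> 4. For each batch and each $v$ in a grid on $V$, perturb the CPTs of $P_0$ by $v$ divided by these frequencies.
> 5. Overwrite the CPTs of $O(L^2/\varepsilon^2)$ variables in all the ways allowed by a grid.
> 6. Convert the resulting tables into FSCMs, one component at a time.

By Eq. (2), a compatible model differs from $P_0$ by a perturbation of Euclidean norm $O(\sqrt L)$. This alone leaves exponentially many directions. However, if a population departs from $P_0$ in a diffuse direction, it has few units in the opposite tail. No selection can supply these units, so the departure leaves a trace in the moments of $Q$. Only boundedly many orthogonal directions can carry such a trace, and $V$ collects them. Extracting a subspace from moment tensors is a known technique for Gaussian data (Diakonikolas et al., 2021, 2026).

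Causal networks add an obstacle. The effect of a perturbation depends on which CPT rows a unit uses, and under long-range dependence these frequencies need not concentrate. We use a minimax argument, in the spirit of Impagliazzo (1995), to find one subpopulation of $P_0$ that supplies the right frequencies for all test directions at once. Maurey's sampling argument (Pisier, 1981) then replaces this subpopulation by a small batch.

### 3.2 From Covers to Bounds

A cover gives valid bounds. To make them sharp, we remove its incompatible members. This requires only an estimate of the observed distribution.

**Theorem 2.** *Let the selector be unknown. Suppose we are given polynomially many functions $\hat Q$, each computable in polynomial time, and let $\xi$ be the least of their errors $\sum_x|\hat Q(x)-Q(x)|$. For fixed $\alpha$, $\varepsilon$ and $r$, a polynomial-time algorithm returns an interval that is valid whatever the value of $\xi$, and is $(\varepsilon+\xi)$-sharp if $\varepsilon+\xi<1$.*

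For a large class of selectors, the cover itself provides the estimate.

**Corollary 3.** *Suppose that $\mathbb E_P(s^*-g)^4\le\xi^4$ for some unknown sum $g$ of at most $n^k$ functions, each depending on at most $k$ variables and bounded by $n^k$. If $\varepsilon+2\xi/\alpha<1$, an $(\varepsilon+2\xi/\alpha)$-sharp interval can be computed from the records alone, in polynomial time for fixed $\alpha$, $\varepsilon$, $r$ and $k$.*

This covers every selector with at most $k$ unknown parents. By weighted polynomial approximation, it also covers logistic or probit selection on an additive score of all $n$ variables, if the score has bounded terms and uniformly sub-Gaussian tails. The competing models remain free to use arbitrary selectors.

## 4. Addressing Partial Identifiability with a Known Selector

Now suppose we have a black box that, given $x$, returns one with probability $s^*(x)$. It may be a circuit or a randomised program reading all the variables.

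The compatible set can still be disconnected. For instance, take two independent Boolean variables and keep the records where they agree. The data and the rate determine the two prevalences only up to a swap. We therefore construct a cover again, without relying on any unimodality of the likelihood.

**Theorem 4.** *Given black-box access to the selector, one can compute an $\varepsilon$-cover made of $\varepsilon$-compatible FSCMs, and an $\varepsilon$-sharp interval. This takes $(n/\alpha\varepsilon)^{O(1)}$ records and time $(n/\alpha\varepsilon)^{O(r+L)}$.*

For fixed $\alpha$ and $r$, the time is polynomial in $n$ and $1/\varepsilon$. It remains quasi-polynomial when the selection rate is inverse polynomial in $n$.

The gain comes from the fact that the log-ratio of two compatible PMFs is constant on the selected states. Sums of window functions that are even nearly constant there span only $O(L)$ dimensions. We find one approximate solution by noise-contrastive estimation (Gutmann and Hyvärinen, 2010), which is a convex problem, and search these dimensions exhaustively.

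## 5. Lower Bounds

The next result shows that the exponent in Thm. 1 is optimal, that the sharpness in Thm. 2 cannot be unconditional, and that our assumptions on rate, degree and positivity are needed.

**Theorem 5.** *The following hold already for Boolean Markovian models and $r=0$.*

1. *For $\alpha\le1/2$, small $\varepsilon$ and large $n$, an $\varepsilon$-cover may need $n^{\Omega(L^2/\varepsilon^2)}$ members if the selector is unknown, and $(1/\varepsilon)^{\Omega(L)}$ members if it is known.*
2. *With an unknown selector and no further information, $0.01$-sharp intervals require $\Omega(2^{n/2})$ records, even for $\alpha=1/2$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm computes $1/4$-sharp intervals in time polynomial in $n$ if we drop any one of the constant lower bound on the rate, the bound on the number of children, or positivity.*

## 6. Conclusions

In sparse causal models with positive mechanisms, a lower bound on the selection rate is enough to approximate all compatible models by a list of polynomial length, computable in polynomial time. The resulting bounds are sharp when the selector can be evaluated or the observed distribution can be estimated.

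These results are theoretical: the constants are large, and we have not implemented the algorithms. It remains open whether $K$ can be made singly exponential, and how far the results extend to large components.

## Proofs

We take $n\ge2$ and $\varepsilon<1$. The letter $C$ denotes constants that depend only on $\kappa$ and $\gamma$ and may change between occurrences. Unmarked norms are Euclidean. Each randomised stage fails with probability at most $0.01$, uses fresh records or draws, and is assumed to succeed.

We use the following standard fact (Shalev-Shwartz and Ben-David, 2014, Ch. 14). For a convex function on a ball of radius $B$, with unbiased gradient estimates of norm at most $G$, averaged projected stochastic gradient descent has expected excess at most $BG/\sqrt T$ after $T$ steps.

### Common tools

Let $N(i)$ be the union of the windows containing $i$. If $F$ is a window or a set $N(i)$, the PMF of $X_F$ under $P$, given all other variables, is proportional to a product of at most $C$ kernels with values in $[\gamma,1]$. Its entries are therefore at least a constant $\lambda>0$.

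**Lemma 6.** *Suppose that, under $P'$, every window state has probability at least $\lambda'$ given any state of the other variables. Let $Q'$ be a PMF with $\beta Q'\le P'$. Then at most $(C/\lambda')\log(1/\beta)$ components have a window state of $Q'$-probability at most $\lambda'/2$.*

**Proof.** Greedily keep a fraction at least $1/C$ of these components, with disjoint windows. Let $m$ be their number, fix one such state for each, and let $Z$ count the states that occur. Successive conditioning gives $\mathbb E_{P'}e^{-Z}\le(1-\lambda'(1-e^{-1}))^m\le e^{-0.6\lambda'm}$. Jensen's inequality gives $\mathbb E_{Q'}e^{-Z}\ge e^{-\lambda'm/2}$. Hence $\beta\le e^{-0.1\lambda'm}$. ∎

*The reference network.* Estimate the window marginals of $Q$ within $\lambda/(8n)$. Call a component *rare* if some state of its window has empirical probability below $3\lambda/8$. Call the other components, and their variables, *regular*. By Lemma 6, at most $CL$ components are rare. By Eqs. (1) and (2), for regular $c$ and compatible $\theta$,

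$$Q(x_{W_c})\ge\lambda/4,\qquad \psi_c^\theta(x_{W_c})\ge P_\theta(x_{W_c})\ge\alpha\lambda/4.\tag{3}$$

Let $P_0:=\prod_ip_i^0$, where $p_i^0(x_i|x_{T_i})$ is the empirical CPT for regular $i$ and uniform otherwise. Write $\mathbb E_0$ for its expectation. These CPTs are bounded below by a constant, so $P_0$ satisfies the hypothesis of Lemma 6 with a constant $\lambda_0$.

*Scores.* For each regular $i$ and each state $w$ of $T_i$, take an orthonormal basis of the zero-mean functions of $x_i$ under $p_i^0(\cdot|w)$. Multiply its elements by the indicator of $x_{T_i}=w$. This gives at most $Cn$ functions $\varphi_a$, each bounded by $C$. We say that $a$ *belongs* to $i$, and is *active* at $x$ if $x_{T_i}=w$. For $a,a'$ belonging to $i$,

$$\mathbb E_0[\varphi_a|X_{<i}]=0,\qquad\mathbb E_0[\varphi_a\varphi_{a'}|X_{<i}]=\mathbf 1\{a=a'\text{ and }a\text{ is active}\}.\tag{4}$$

For a vector $\delta=(\delta_a)$, let $\ell_i^\delta$ be the sum of $\delta_a\varphi_a$ over the indices belonging to $i$. Put $\Lambda_\delta:=\prod_i(1+\ell_i^\delta)$. Successive conditioning and Eq. (4) give

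$$\mathbb E_0\Lambda_\delta^2\le e^{\|\delta\|^2}.\tag{5}$$

Each FSCM defines a vector $\delta^\theta$ through $p_i^\theta=p_i^0(1+\ell_i^{\delta^\theta})$ for regular $i$.

**Lemma 7.** *Every FSCM satisfies $P_\theta/P_0\le e^{CL}\Lambda_{\delta^\theta}$. If $\theta$ is compatible, then $\|\delta^\theta\|^2\le CL$. Consequently, $\mathbb E_0(P/P_0)^2$ and $\mathbb E_0(Q/P_0)^2$ are at most $e^{CL}$.*

**Proof.** Each of the at most $CL$ non-regular variables contributes a factor at most $\kappa$ to $P_\theta/P_0$. This proves the first claim. Let $q_i:=Q(x_i|x_{T_i})$. By Eq. (2),

$$L\ge\mathrm{KL}(Q\|P_\theta)=\mathrm{KL}\Big(Q\Big\|\prod_iq_i\Big)+\sum_i\mathbb E_Q\,\mathrm{KL}(q_i\|p_i^\theta).$$

Eq. (3) and Pinsker's inequality give $\sum_i\|q_i-p_i^\theta\|^2\le CL$, summing over regular $i$. For these, $\|q_i-p_i^0\|\le C/n$ and $p_i^0\ge1/C$, so $\|\delta^\theta\|^2\le CL$. For the last claim, apply these bounds and Eq. (5) to $\theta^*$, and use $Q\le P/\alpha$. ∎

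A *table* is a non-negative array shaped like the collection of regular CPTs. Let $d(p,\hat p)$ be the Euclidean distance between entrywise square roots. An *$\eta$-list* is a list of tables that contains, for every compatible $\theta$, some $\hat p$ with $d(p^\theta,\hat p)\le\eta$.

**Lemma 8.** *An $\eta$-list can be converted into a $C\eta$-cover in time $(n/\alpha\eta)^C(2(r+L)/\eta)^{C(r+L)}$ per table.*

**Proof.** Let $E$ consist of $R$ and the rare components. Fix a table $\hat p$. For the exogenous PMFs of $E$, enumerate a grid of mesh $\eta/(|E|+1)$. For each other component, search a grid of mesh $\alpha\eta^2/(Cn)$ for the exogenous PMFs whose CPTs are closest to $\hat p$ in $d$. Output all the resulting FSCMs.

Let $\theta$ be compatible, with $d(p^\theta,\hat p)\le\eta$. By Eq. (3), rounding $\theta$ to the finer grid changes each regular CPT entry by at most $\eta^2/(Cn)$. Since $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, rounding costs at most $\eta$ in $d$. Hence some output $\theta'$ is a nearest grid point to $\theta$ on $E$, and has CPTs within $d$-distance $3\eta$ of those of $\theta$ outside $E$.

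Replacing $\theta$ by $\theta'$ on $E$ changes the law of $\boldsymbol U$ by at most $C\eta$ in total variation. After this replacement, generate $(\boldsymbol X_z,\boldsymbol U_E)$ by drawing $\boldsymbol U_E$ first and then the $X_i$ in order. Variables that are intervened or belong to $E$ are determined by the past, in the same way in both models.

Any other $X_i$ lies in an untouched component. The past constrains the exogenous variables of that component only through its earlier SEs, so $X_i$ is drawn from $p_i^\theta$ or $p_i^{\theta'}$. The Hellinger affinity of this step is at least $1-d_i^2/2$, where $d_i^2$ is the contribution of $i$ to $d^2$. The joint laws thus have affinity at least $1-9\eta^2/2$, and total variation distance at most $3\eta$. ∎

### Unknown selector

**Lemma 9.** *For $t\ge L$, one can compute, with $n^{Ct^2}$ records and operations, a subspace $V$ of dimension at most $e^{Ct^2}$ such that $\mathbb E_Q\Lambda_\delta\ge1/2$ whenever $\delta\perp V$ and $\|\delta\|\le t$.*

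**Proof.** Let $\mathcal A_k$ contain the tuples $\mathbf a=(a_1,\dots,a_k)$ that belong to strictly increasing variables. Put $\varphi_{\mathbf a}:=\prod_j\varphi_{a_j}$. We claim that, for any coefficients,

$$\mathbb E_0\Big(\sum_{\mathbf a\in\mathcal A_k}c_{\mathbf a}\varphi_{\mathbf a}\Big)^2\le\sum_{\mathbf a\in\mathcal A_k}c_{\mathbf a}^2.\tag{6}$$

Group the sum by its last index, as $\sum_a\varphi_aZ_a$. If $a$ belongs to $i$, then $Z_a$ depends only on $X_{<i}$. By Eq. (4) all cross terms vanish, so the second moment is at most $\sum_a\mathbb E_0Z_a^2$. Induction on $k$ proves Eq. (6).

Let $M_k:=(\mathbb E_Q\varphi_{\mathbf a})_{\mathbf a\in\mathcal A_k}$. Cauchy–Schwarz, Eq. (6) and Lemma 7 give

$$\|M_k\|^2=\mathbb E_0\Big[\frac Q{P_0}\sum_{\mathbf a}(M_k)_{\mathbf a}\varphi_{\mathbf a}\Big]\le e^{CL}\|M_k\|,$$

so $\|M_k\|\le e^{CL}$. Put $\delta^{(k)}:=(\prod_j\delta_{a_j})_{\mathbf a\in\mathcal A_k}$. For $\|\delta\|\le t$ we have

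$$\mathbb E_Q\Lambda_\delta=1+\sum_{k\ge1}\langle M_k,\delta^{(k)}\rangle,\qquad\|\delta^{(k)}\|\le\frac{t^k}{\sqrt{k!}},\qquad\sum_{k\ge0}\frac{t^k}{\sqrt{k!}}\le2e^{t^2}.$$

As $t^k/\sqrt{k!}\le2^{-k}$ for $k\ge4et^2$, the terms beyond $k_0:=\lceil Ct^2\rceil$ total at most $1/6$ in absolute value.

Set $\tau:=e^{-t^2}/(12t)$. The array $M_k$ consists of at most $(Cn)^k$ means of functions bounded by $C^k$. Thus $n^{Ct^2}$ records give empirical arrays with $\|\hat M_k-M_k\|\le\tau$ for all $k\le k_0$. Substituting them changes the sum by at most $2\tau e^{t^2}\le1/6$.

View $\hat M_k$ as a matrix with rows indexed by $a_k$ and columns by $\mathcal A_{k-1}$, padded with zeros. Let $V$ be spanned by the left singular vectors with singular value at least $\tau$, over all $k\le k_0$. Then $\dim V\le\sum_k\|\hat M_k\|^2/\tau^2\le e^{Ct^2}$. For $\delta\perp V$,

$$|\langle\hat M_k,\delta^{(k)}\rangle|=|\delta^\top\hat M_k\delta^{(k-1)}|\le\tau t\,\|\delta^{(k-1)}\|.$$

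These terms also total at most $1/6$. ∎

Let $D_x$ be the diagonal projection onto the indices active at $x$. For a PMF $\mu$, put $D_\mu:=\mathbb E_\mu D_{\boldsymbol X}$.

**Lemma 10.** *Let $t$ and $V$ be as in Lemma 9, and let $\beta:=e^{-Ct^2}$ for a suitable $C$. For each compatible $\theta$ there is a PMF $\mu$ with $\beta\mu\le P_0$ such that*

$$D_\mu\delta^\theta=v+y+y',\qquad v\in V,\quad\|v\|\le CL,\quad\|y\|_1\le CL,\quad\|y'\|\le CL/t.$$

**Proof.** Choose a constant $c_0>0$ such that $\|\delta\|_\infty\le c_0$ implies $|\ell_i^\delta|\le1$ for all $i$. Define

$$\mathcal B:=\{\delta\perp V:\ \|\delta\|\le t,\ \|\delta\|_\infty\le c_0\}.$$

Fix $\delta\in\mathcal B$. Then $\nu:=P_0\Lambda_\delta$ is a Bayesian network whose regular CPTs are $p_i^0(1+\ell_i^\delta)$. By Eq. (4),

$$A:=\sum_i\mathbb E_\nu[\ell_i^{\delta^\theta}|X_{<i}]=\langle\delta,D_{\boldsymbol X}\delta^\theta\rangle.$$

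Under $\nu$, the variable $Z:=\sum_i\ell_i^{\delta^\theta}-A$ is a sum of martingale differences whose squared ranges total at most $C\|\delta^\theta\|^2\le CL$. Hoeffding's lemma gives $\mathbb E_\nu e^{2Z}\le e^{CL}$. Also, $\Lambda_{\delta^\theta}\le e^{Z+A}$ and $\Lambda_\delta\ge0$. Lemma 9, Eq. (2), Lemma 7 and Cauchy–Schwarz now give

$$\frac\alpha2\le\alpha\,\mathbb E_Q\Lambda_\delta\le\mathbb E_{P_\theta}\Lambda_\delta=\mathbb E_\nu\frac{P_\theta}{P_0}\le e^{CL}\,\mathbb E_\nu e^{Z+A}\le e^{CL}\big(\mathbb E_\nu e^{2A}\big)^{1/2}.$$

Thus $\mathbb E_\nu e^{2A}\ge2e^{-2C_1L}$ for a constant $C_1$. Since $|A|\le t\|\delta^\theta\|\le Ct^2$, the event $F:=\{A\ge-C_1L\}$ has $\nu(F)\ge e^{-Ct^2}$. Eq. (5) gives $\nu(F)^2\le e^{t^2}P_0(F)$, so $P_0(F)\ge\beta$.

For each $\delta\in\mathcal B$, the PMF $\mu=P_0(\cdot|F)$ therefore satisfies $\beta\mu\le P_0$ and

$$\langle\delta,D_\mu\delta^\theta\rangle\ge-C_1L.$$

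The left side is bilinear in $(\delta,\mu)$, and both arguments range over compact convex sets. By the minimax theorem, a single $\mu$ works for all $\delta\in\mathcal B$.

Now $\mathcal B$ is the unit ball of the norm $\max(\|\delta\|/t,\|\delta\|_\infty/c_0)$ on $V^\perp$. The functional $\langle\cdot,D_\mu\delta^\theta\rangle$ has norm at most $C_1L$ on this space. Embed the space diagonally in the product of the two normed spaces and apply Hahn–Banach. The functional then agrees on $V^\perp$ with $\langle\cdot,y+y'\rangle$, where $c_0\|y\|_1+t\|y'\|\le C_1L$. The difference $v:=D_\mu\delta^\theta-y-y'$ lies in $V$ and has norm at most $CL$. ∎

**Proof of Thm. 1.** By Lemma 8, it suffices to construct an $\eta$-list for $\eta=\varepsilon/C$. Put $t:=C_2L/\eta$, with $C_2$ a large constant, and compute $V$.

A *batch* consists of $m:=\lceil t^2\rceil$ independent draws from $P_0$. Let $\hat D$ be the average of $D_x$ over the batch. Obtain $\tilde D$ by raising to $\lambda_0/2$ the diagonal entries of $\hat D$ that are smaller. For each batch, enumerate:

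- a vector $v'$ in an $(L/t)$-net of the ball of radius $CL$ in $V$;
- a set $H$ of at most $Ct^2$ regular variables;
- table entries for $H$, with square roots in a grid of mesh $1/t^2$ on $[0,1]$.

Complete each table outside $H$ by $\hat p_i:=p_i^0\max(0,1+\ell_i^{\hat\delta})$, where $\hat\delta:=\tilde D^{-1}v'$.

Fix a compatible $\theta$ and take $\mu,v,y,y'$ from Lemma 10. Let $H$ contain the regular variables $i$ with any of these properties:

- the window of the component of $i$ has a state of $\mu$-probability at most $\lambda_0/2$;
- some index $a$ belonging to $i$ has $|y_a|>L/t^2$;
- $\max_x|\ell_i^{\delta^\theta}(x)|>1/2$.

Lemmas 6, 10 and 7, respectively, bound the sizes of these groups by $Ct^2$. Write $\|\cdot\|_\circ$ for the norm restricted to the indices that belong to variables outside $H$. On these indices $D_\mu\ge\lambda_0/2$, and $\|y\|_\circ^2\le(L/t^2)\|y\|_1\le CL^2/t^2$. Hence

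$$\|\delta^\theta-D_\mu^{-1}v\|_\circ\le CL/t,\qquad\|(\tilde D^{-1}-D_\mu^{-1})v\|_\circ\le C\|(\hat D-D_\mu)v\|.\tag{7}$$

If the batch were drawn from $\mu$, we would have $\mathbb E\|(\hat D-D_\mu)v\|^2\le\|v\|^2/m$. The last term of Eq. (7) would then be at most $CL/t$ with probability at least $1/2$. Since $P_0\ge\beta\mu$, a batch from $P_0$ has this property with probability at least $\beta^m/2\ge e^{-Ct^4}$.

For such a batch and the $v'$ nearest to $v$, we get $\|\delta^\theta-\hat\delta\|_\circ\le CL/t$. Outside $H$ we have $p_i^\theta\ge p_i^0/2\ge1/C$, so these variables contribute at most $CL/t$ to $d(p^\theta,\hat p)$. The nearest grid entries on $H$ contribute at most $C/t$. Thus $d(p^\theta,\hat p)\le\eta/2$ when $C_2$ is large.

It remains to handle all compatible models at once. Their tables lie in a cube of dimension at most $Cn$, so at most $(Cn/\eta)^{Cn}$ of them form an $(\eta/2)$-net of all the others. This net does not depend on the batches. By a union bound, $n^2e^{Ct^4}$ batches contain a suitable one for every point of the net. We obtain an $\eta$-list, whose size and construction time are at most $n^{Ct^2}\exp(e^{Ct^2})$. ∎

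**Proof of Thm. 2.** We first explain how an $(\varepsilon/2)$-cover yields an interval. Estimate $\pi$ within $\varepsilon/4$ on every member by simulation, and widen the range of the estimates by $3\varepsilon/4$ on each side. The result is valid. It is $\varepsilon'$-sharp if all members are $\varepsilon'$-compatible, with $\varepsilon'\ge\varepsilon$.

Compute an $(\alpha\varepsilon/4)$-cover and prune it by a one-sided Scheffé test (cf. Devroye and Lugosi, 2001). For each member $\theta'$ and each $\hat Q$, let $F:=\{x:\alpha\hat Q(x)>P_{\theta'}(x)\}$. Estimate $\alpha Q(F)-P_{\theta'}(F)$ within $\alpha\varepsilon/4$. Discard $\theta'$ if any estimate exceeds $\alpha\varepsilon/2$.

By Eq. (2), members within $\alpha\varepsilon/4$ of a compatible model survive. The survivors thus still form a cover, which gives validity. For a survivor and the best $\hat Q$,

$$\sum_x(\alpha Q-P_{\theta'})_+\le\alpha Q(F)-P_{\theta'}(F)+\alpha\xi\le\alpha(\varepsilon+\xi).$$

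Take $s:=\min(1,\alpha Q/P_{\theta'})$, so that $P_{\theta'}s=\min(P_{\theta'},\alpha Q)$. Its rate lies in $[\alpha(1-\varepsilon-\xi),\alpha]$. Both $Q$ and $Q_{\theta',s}$ dominate $P_{\theta'}s/\alpha$, whose mass is at least $1-\varepsilon-\xi$. Hence $\theta'$ is $(\varepsilon+\xi)$-compatible. ∎

**Proof of Cor. 3.** Construct the cover with $\eta$ a small constant multiple of $\alpha\varepsilon$. For each member $\theta'$, minimise

$$\mathbb E_{P_{\theta'}}h^2-2\,\mathbb E_Qh$$

by stochastic gradient descent, over sums $h$ of $k$-variable functions with coefficients in a ball of radius $n^{O(k)}/\alpha$. This ball contains $g/\rho^*$. Let $\hat h$ be the output and put $\hat Q:=P_{\theta'}\hat h$.

The CPTs of $\theta^*$ are at least $\gamma$. The construction in Lemma 8 therefore gives a member with $\sum_i\|p_i^{\theta'}-p_i^{\theta^*}\|^2\le C\eta^2$, summing over all variables, and with CPTs at least $\gamma/2$. Write $P'$ for its PMF. As in Eq. (5), both $\mathbb E_P(P'/P)^2$ and $\mathbb E_{P'}(P/P')^2$ are at most $e^{C\eta^2}$. By Cauchy–Schwarz,

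$$\Big\|\frac Q{P'}-\frac g{\rho^*}\Big\|_{L^2(P')}\le\frac1\alpha\Big(\Big\|\frac P{P'}-1\Big\|_{L^2(P')}+\|s^*-g\|_{L^2(P')}\Big)\le\frac{C\eta+2\xi}\alpha.$$

For this member the objective equals $\|Q/P'-h\|^2_{L^2(P')}$ up to a constant. Polynomially many steps thus give $\sum_x|\hat Q-Q|\le\varepsilon/2+2\xi/\alpha$. Apply Thm. 2 with $\varepsilon/2$. ∎

### Known selector

For each variable, choose an orthonormal basis of functions under the uniform PMF, containing the constant one. Let $e_1,\dots,e_J$ be the non-constant products of these functions, with one factor per variable, that involve only variables of a single window. Then $J\le Cn$ and $|e_j|\le C$. Put $g_v:=\sum_jv_je_j$. Every sum of window functions is a constant plus some $g_v$.

The following lemma is a robust, dependent version of the bound of Odlyzko (1988) on the number of vertices of a cube in a subspace.

**Lemma 11.** *If $\mathrm{Var}_Q\,g_v\le\|v\|^2/(16J^2)$ on a subspace $\mathcal K$, then $\dim\mathcal K\le CL$.*

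**Proof.** Greedily choose $v^1,\dots,v^m\in\mathcal K$ and variables $i_1,\dots,i_m$ as follows. The vector $v^j$ vanishes on all basis functions involving a variable of $N(i_1)\cup\dots\cup N(i_{j-1})$. It has $\|v^j\|_\infty=1$, attained at a basis function involving $X_{i_j}$. Each step imposes at most $C$ linear conditions, and the vectors are linearly independent. When the process stops, $\dim\mathcal K/C\le m\le J$.

Let $F_j:=\{|g_{v^j}-\mathbb E_Qg_{v^j}|<1/2\}$. Chebyshev's inequality gives $Q(F_j)\ge1-1/(4J)$, so $P(\bigcap_jF_j)\ge3\alpha/4$.

Now fix the variables outside $N(i_j)$. The terms of $g_{v^j}$ involving $X_{i_j}$ sum to a function of $X_{N(i_j)}$. This function has uniform mean square at least one, and zero average over $X_{i_j}$. There are thus two states of $N(i_j)$, differing only in $X_{i_j}$, at which $g_{v^j}$ differs by at least one. One of them violates $F_j$, so $F_j$ has conditional probability at most $1-\lambda$. Later events do not involve $N(i_j)$. Successive conditioning gives $3\alpha/4\le(1-\lambda)^m$. ∎

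**Proof of Thm. 4.** Put $\eta:=\alpha\varepsilon/C$ and $B:=n/(\alpha\eta)$. Let $\xi$ be a sufficiently small inverse power of $B$. The exponents $C$ in the error bounds of Steps 1 and 2 do not depend on this choice.

*Step 1: a contrastive estimate.* The function $h^*:=\log(P/(\rho^*P_0))$ has the form $b+g_v$, with coefficients of norm at most $B^C$. It satisfies $Q=P_0s^*e^{h^*}$. Over this ball of coefficients, minimise

$$\mathcal L(h):=\mathbb E_Q\log(1+e^{-h})+\mathbb E_0[s^*\log(1+e^h)].$$

The loss is convex. One record, one draw from $P_0$ and one call to the selector give an unbiased gradient of norm at most $Cn$. Polynomially many steps yield $\hat h=\hat b+g_{\hat v}$ with $\mathcal L(\hat h)-\mathcal L(h^*)\le\xi$.

Let $G(u):=\log(1+e^u)$ and $\Delta:=\hat h-h^*$. Since $Q=(Q+P_0s^*)G'(h^*)$ and $G''(u+u')\ge e^{-|u'|}G''(u)$,

$$\xi\ge\sum_x(Q+P_0s^*)\big[G(\hat h)-G(h^*)-G'(h^*)\Delta\big]\ge\frac1{2e}\,\mathbb E_Q\frac{\min(\Delta^2,1)}{1+e^{h^*}}.$$

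Lemma 7 gives $\mathbb E_Qe^{h^*}\le\alpha^{-2}\mathbb E_0(P/P_0)^2\le B^C$. By Cauchy–Schwarz, $\mathbb E_Q\min(|\Delta|,1)\le B^C\sqrt\xi$. As $|\Delta|\le B^C$, we conclude that

$$\mathbb E_Q(\hat h-h^*)^2\le B^C\sqrt\xi.\tag{8}$$

*Step 2: a low-dimensional search space.* Estimate the covariance matrix of $(e_j)$ under $Q$ within $\xi$ in operator norm. Let $\mathcal K$ be spanned by the eigenvectors of the estimate with eigenvalue at most $1/(32J^2)$. By Lemma 11, $\dim\mathcal K\le CL$.

Fix a compatible $\theta$. On the support of $Q$ we have $\log(P_\theta/P_0)=h^*+\log\rho(\theta,s^*)$. To remove zeros elsewhere, obtain $\tilde\theta$ by mixing each exogenous PMF of the rare components with the uniform PMF, with weight $\xi$. This leaves the regular CPTs unchanged, and moves each kernel by at most $\kappa\xi$.

By positivity of $\theta^*$, every window state is realised by some exogenous state. The rare kernels of $\tilde\theta$ are therefore at least $(\xi/\kappa)^\kappa$. With Eq. (3), this gives $\log(P_{\tilde\theta}/P_0)=\tilde b+g_{\tilde v}$, whose values and coefficient norm are at most $B^C\log(1/\xi)$.

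By Eqs. (1) and (2), the $Q$-probability that some kernel of $\theta$ is below $\sqrt\xi$ is at most $Cn\sqrt\xi/\alpha$. Outside this event, $|\log(P_{\tilde\theta}/P_\theta)|\le Cn\sqrt\xi$. Together with Eq. (8), this gives

$$\mathrm{Var}_Q\,g_{\tilde v-\hat v}\le B^C\sqrt\xi\log^2(1/\xi).$$

The estimated eigenvalues on $\mathcal K^\perp$ exceed $1/(32J^2)$. Hence the squared distance from $\tilde v-\hat v$ to $\mathcal K$ obeys a bound of the same form.

*Step 3: the cover.* Let $\zeta:=\eta^2/(Cn)$. For $u$ in a grid on $\mathcal K$, of polynomial radius and inverse-polynomial mesh in $B$, define the PMF $\nu_u\propto P_0\exp(g_{\hat v+u})$. The grid has $B^{O(L)}$ points. By Step 2, if $\xi$ and the mesh are small enough, every compatible $\theta$ has a grid point with

$$e^{-\zeta}\le\nu_u/P_{\tilde\theta}\le e^\zeta.$$

For such a point, the conditionals $\nu_u(x_i|x_{T_i})$ are within $C\zeta$ of $p_i^\theta$ for regular $i$. Their denominators are at least $\alpha/C$ by Eq. (3). Moreover, $\mathbb E_0(\nu_u/P_0)^2\le e^{CL}$ by Lemma 7 and Eq. (5), since $\delta^{\tilde\theta}=\delta^\theta$.

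Estimate these conditionals at every grid point by self-normalised importance sampling from $P_0$. By Chebyshev's inequality and a union bound, $B^{O(L)}$ simulated draws give accuracy $\zeta$ at all the points just described. The estimates form an $\eta$-list, and Lemma 8 turns it into an $(\alpha\varepsilon/100)$-cover.

*Step 4: pruning.* For each member $\theta'$, use simulation to obtain $\hat\rho$ within $\alpha\varepsilon/100$ of $\rho(\theta',s^*)$. Discard $\theta'$ if $\hat\rho$ is farther than $\alpha\varepsilon/50$ from $I$. For the others, estimate

$$\mathrm{TV}(Q_{\theta',s^*},Q)=\mathbb E_Q\Big(1-\frac{P_{\theta'}}{\rho(\theta',s^*)P_0e^{h^*}}\Big)_+$$

from fresh records, substituting $\hat\rho$ and $\hat h$. The map $u\mapsto(1-e^u)_+$ is bounded and 1-Lipschitz. By Eq. (8) and Hoeffding's inequality, all estimates are accurate within $\varepsilon/4$. The number of records needed is logarithmic in the length of the list, hence polynomial in $B$. Discard $\theta'$ if its estimate exceeds $\varepsilon/2$.

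All survivors are $\varepsilon$-compatible. A member within $\alpha\varepsilon/100$ of a compatible model has rate within $\alpha\varepsilon/100$ of $I$ and selected PMF within $\varepsilon/50$ of $Q$, so it survives. The interval is obtained as in the proof of Thm. 2. ∎

### Lower bounds

**Proof of Thm. 5.** *Part 1.* Take $n$ independent fair signs and $s^*\equiv\alpha$. Let $m:=2\lceil c\log^2(1/\alpha)/\varepsilon^2\rceil$ for a small constant $c$, and put $b:=\log(1/\alpha)/(2m)$. For small $\varepsilon$ we have $b\le1/2$. Giving mean $b$ to any $m$ variables yields a compatible model, since $(1-b)^m\ge e^{-2bm}=\alpha$.

For large $n$, a greedy packing gives $n^{m/3}$ sets of size $m$ with pairwise intersections at most $m/2$. A majority vote over the variables in one set but not in another shows that the two models are at distance $\Omega(\min(1,b\sqrt m))$. This exceeds $2\varepsilon$ for small $c$ and $\varepsilon$, so each model needs its own member of the cover.

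For a known selector, take $m=\lfloor\log_2(1/\alpha)\rfloor$ pairs $Z_j\to Y_j$, with SEs allowing all CPTs and a uniform true PMF. Keep the records with all $Z_j=0$, and let $I=[\alpha,1]$. The $m$ probabilities $P_\theta(Y_j=1|Z_j=1)$ are unconstrained. They are marginal probabilities under the intervention that sets all $Z_j$ to one. A cover therefore needs at least $(3\varepsilon)^{-m}$ members.

*Part 2.* We adapt the random-set argument of Daskalakis et al. (2018) and Fotakis et al. (2020). Take $n$ independent fair bits, $I=\{1/2\}$, $\varepsilon=0.01$, and the query $P_\theta(X_1=1)$. If $s^*\equiv1/2$, then $b^*\ge3/4$.

Alternatively, let $s^*$ be the indicator of a uniformly random half $A$ of the cube. Every $\varepsilon$-compatible model then satisfies $\sum_{x\in A}(2^{-n}-P_\theta(x))_+\le\varepsilon$. For fixed $\theta$, the mean of this sum over $A$ is $\mathrm{TV}(P_\theta,P)/2$. By Hoeffding's inequality for sampling without replacement, it deviates by more than $\varepsilon$ with probability $\exp(-\Omega(2^n))$.

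Take a union bound over an $\varepsilon$-net of $(Cn)^n$ product PMFs. Both the sum and $\mathrm{TV}(P_\theta,P)$ are 1-Lipschitz in total variation. With probability tending to one, all $\varepsilon$-compatible models thus have $\mathrm{TV}(P_\theta,P)\le7\varepsilon$. An $\varepsilon$-sharp interval then has upper end at most $0.58$.

A successful algorithm must distinguish these two cases. Yet, averaging over $A$, their records have the same law given that no record is repeated. With $o(2^{n/2})$ records, repetitions have probability $o(1)$.

*Part 3.* Given a Boolean formula on $m$ variables, use $m$ pairs $Z_j\to Y_j$ and the selector from Part 1. Query the probability that $(Y_j)$ satisfies the formula when all $Z_j$ are set to one. If the formula is satisfiable, then $b^*=1$. Otherwise the query is zero in every model. Records can be simulated in polynomial time, so a $1/4$-sharp interval decides satisfiability.

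With independent $Z_j$, the model is sparse and positive, and the rate is $2^{-m}$. Merging all $Z_j$ into one variable gives rate $1/2$ and violates only the bound on children. Setting $Z_{j+1}:=Z_j$ instead gives rate $1/2$ and violates only positivity. ∎
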